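# Complete Orthonormal Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

*Abstract—* **This paper asks whether the hidden nodes of a radial basis function (RBF) network can form an orthonormal basis of $L^2(\mathbb R^d)$, $d\ge2$, when every node may have its own center and its own profile. It is shown that they can. The nodes can be taken real and band-limited, each lying in $L^p$ for some $p<2$ that depends on the node. That dependence is unavoidable: for any such basis and any fixed $p<2$, infinitely many nodes lie outside $L^p$. In addition, no two nodes can be translates of each other. Hence there are no radial orthonormal wavelet bases, however poorly localized. Both obstructions concern exact orthogonality only, since smooth compactly supported radial nodes can form bases with condition number arbitrarily close to one.**

## I. Introduction

Networks of localized nodes are a standard tool in function learning. In an RBF network, each node responds only to the distance between the input and a center, so no direction is preferred. In an orthonormal network, each weight is an inner product and can be estimated separately. Zhang, Walter, Miao, and Lee [1] obtained the second property by giving up the first. They observed that radial families, like the wavelet frames of [2], are usually redundant, and that their own network of scaling functions is usually not radial.

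It is natural to ask whether this exchange is forced. With one input it is not, because the Lemarié–Meyer wavelets are rapidly decaying and symmetric about their centers [3]. For several inputs, we pose the question with no lattice, no refinement equation, and no common profile. *Does $L^2(\mathbb R^d)$ have an orthonormal basis of radial functions, and if so, how fast can they decay?* We construct such a basis and show that power decay is possible for every node, but never with a common exponent.

The closest earlier work is of three kinds. First, redundant expansions in band-limited radial functions are well known [4], [5], and Romero *et al.* [5] proved that no radial refinable function in several variables has compact support. Second, Rauhut and Rösler [6] constructed orthonormal wavelet bases for the subspace of functions on $\mathbb R^3$ that are radial about the origin. Third, Fuglede [7] ($d=2$) and Iosevich, Katz, and Pedersen [8] proved that a ball has no orthogonal basis of exponentials. This excludes translates of one particular radial profile as a basis of one band-limited space. We know of no earlier result, positive or negative, for arbitrary centers and profiles.

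Section II fixes notation. The construction is described in Section III and the obstructions in Section IV. Section V is a summary, and the proofs are in the Appendices.

## II. Radial Orthonormal Bases

### A. Definitions

Throughout, $d\ge2$, $B_s$ is the open ball of radius $s$ about the origin, and $S$ is the unit sphere. We write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$, and $\check F$ for the inverse transform. Unmarked norms are those of $L^2$ or $\ell^2$.

A *radial orthonormal basis* is a complete orthonormal system in $L^2(\mathbb R^d)$ whose members, the *nodes*, have the form $u_n(x)=\phi_n(|x-c_n|)$. Equivalently,

$$v_n(\xi):=\hat u_n(\xi)=U_n(|\xi|)e^{-2\pi ic_n\cdot\xi}.\tag{1}$$

The centers $c_n$ may repeat or accumulate, and the profiles may be complex. The usual RBF model is the case in which every $\phi_n$ is a normalized dilate of one function. Ellipsoidal nodes of a common shape reduce to (1) by a linear change of variables. A *network* on a finite index set $\mathcal E$ is a function $f=\sum_{n\in\mathcal E}x_nu_n$.

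### B. Low-Frequency Content

Let $P_s$ be the projection onto frequencies in $B_s$, and put

$$\varepsilon_f(t)^2=\int|\hat f|^2\min\{1,t^2/|\xi|^2\}\,d\xi=2t^2\int_t^\infty\|P_sf\|^2s^{-3}ds.\tag{2}$$

For every $f\in L^2$, $\varepsilon_f(t)\to0$ as $t\to0$. If also $f\in L^p$ with $1\le p<2$, the Hausdorff–Young and Hölder inequalities give

$$\|P_tf\|^2=O(t^a),\qquad\varepsilon_f(t)^2=O(t^a),\qquad a=\min\{1,\,d(2/p-1)\}.\tag{3}$$

By Hölder's inequality, an $L^2$ function with $\int|x|^a|f|^2dx<\infty$ lies in $L^p$ whenever $2d/(d+a)<p<2$.

## III. Orthonormal RBF Networks

### A. Existence

**Theorem 1:** *There is a constant $a_*=a_*(d)>0$ with the following property. For any numbers $a_n\ge0$ with $\sum_na_n<a_*$, there is a radial orthonormal basis $\{u_n\}_{n\ge1}$ of real band-limited functions such that*

$$\int|x|^{a_n}|u_n(x)|^2dx<\infty\quad\text{for every }n.\tag{4}$$

The proof is in Appendix A. Cutting frequency space into annuli and sampling each annulus on a lattice gives a tight frame of radial functions. This frame has many linear dependencies. We use each low-frequency annulus to remove part of one dependency, by adding wide bumps to the existing nodes. New nodes are weighted so that the frame stays exactly tight, and they are treated in their turn. In effect, the Naimark dilation of a tight frame to an orthonormal basis (see [9]) is carried out inside $L^2(\mathbb R^d)$ itself.

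### B. Consequences

Take all $a_n>0$. Each node then lies in some $L^{p_n}$ with $p_n<2$. Moreover, $\int w(|x|)|u_n|^2dx<\infty$ for all $n$ and every locally bounded weight $w(r)=r^{o(1)}$.

Compact support can be had at an arbitrarily small cost in orthogonality. Given $0<\delta<1$, choose $\tilde u_n\in C_c^\infty$, radial about $c_n$, with $\sum\|u_n-\tilde u_n\|^2\le\delta^2$. The operator $u_n\mapsto\tilde u_n$ is within $\delta$ of the identity. So $\{\tilde u_n\}$ is a Riesz basis with

$$(1-\delta)\|x\|\le\Big\|\sum x_n\tilde u_n\Big\|\le(1+\delta)\|x\|.\tag{5}$$

## IV. Properties of Orthonormal RBF Networks

### A. Two Obstructions

The exponents in Theorem 1 tend to zero. The next result shows that no construction can keep them bounded below.

**Theorem 2:** *For every radial orthonormal basis and every $p\in[1,2)$, infinitely many nodes lie outside $L^p$. Consequently, for every $a>0$, infinitely many nodes have $\int|x|^a|u_n|^2dx=\infty$.*

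Thus all nodes can be square integrable against any weight that grows more slowly than every power, but not against any positive power. In particular, (5) cannot hold with $\delta=0$ for a basis of compactly supported radial functions.

The second obstruction needs no assumption on decay.

**Theorem 3:** *In a radial orthonormal basis:*

*(a) no node is a constant multiple of a translate of another;*

*(b) every node satisfies $\int|\hat u_n|^2|\xi|^{-2}d\xi=\infty$.*

Part (a) excludes every system in which some radial generator is used twice at the same scale, whatever the other generators, scales, and centers. For $d\ge3$, part (b) implies that no node is integrable and, by Hardy's inequality, that no node has $\int|x|^2|u_n|^2dx<\infty$.

Theorem 3 is proved in Appendix B and Theorem 2 in Appendix C. Both proofs use a commutator between the "center operator" $u_n\mapsto c_nu_n$ and certain directional Fourier multipliers. Completeness forces these commutators to be nonzero, while radial symmetry bounds them by the low-frequency content (2). For Theorem 2, we also show that a common decay rate leaves only boundedly many independent networks with enough low-frequency content.

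The center operator is the viewpoint of Fuglede [7], and the use of a commutator follows Battle's proof of the Balian–Low theorem [10]. The log-determinant bound for rank-one increments in Appendix C is a device familiar from stochastic regression [11].

### B. Relation to Bases of Exponentials

The proof of Theorem 3 applies unchanged to an orthonormal basis of the form (1) in $L^2(D)$, for any rotation-invariant measurable set $D$. Indeed, every function expanded in that proof is then supported in $D$. Taking $U_n$ constant on $D$ shows that *no rotation-invariant set of finite positive measure has an orthogonal basis of exponentials.* This contains the theorem of [7], [8], and its proof uses neither Bessel zeros nor distance counting.

Recent preprints [12], [13] exclude even Riesz bases of exponentials for balls and certain other sets. By (5), Theorem 2 has no such extension to Riesz bases.

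## V. Summary

An RBF network with several inputs can be a complete orthonormal system, with power decay for every node. It cannot have a common power of decay, and it cannot use the same node at two places. For localized or lattice-based orthonormal bases, giving up radial symmetry is therefore necessary.

Three questions are not settled here. The first is whether the exponents in (4) must be summable. The second is whether one profile can generate a basis; all its widths would have to differ, and it would lie in no $L^p$ with $p<2$. The third is what happens when ellipsoidal nodes may have different shapes.

## Appendix A

Here we prove Theorem 1. For $k\in\mathbb Z$ put

$$q=2^{-d-6},\quad\kappa=5^{-d}/2,\quad s_k=q^k,\quad A_k=\{s_{k+1}\le|\xi|<s_k\},$$

and let $a_*=\log(1-\kappa/2)/\log q\in(0,1)$. Note that $|A_0|\ge|B_1|/2$.

Let $I_k$ be a copy of the lattice $\eta_k\mathbb Z^d$, where $\eta_k=1/(10s_k)$. Let $I$ be the disjoint union of the $I_k$, enumerated as $1,2,\dots$, and let $c_n$ be the point that $n$ represents. Write $I_{<k}=\bigcup_{l<k}I_l$.

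Choose $\ell_n>a_n/a_*$ with $\sum\ell_n\le1$. Choose disjoint sets $T_n$ of positive integers with densities $\ell_n$, for example by sorting $k\sqrt2\bmod1$ into intervals of lengths $\ell_n$. Step $k$ *serves* $n$ if $k\in T_n$ and $n\in I_{<k}$.

*1) The weights.* We construct real sequences $\beta_k=(\beta_{k,n})_n$, supported on $I_{<k}\cup I_k$, such that the maps $J_kF=(\beta_{k,n}\check F(c_n))_n$ satisfy:

(i) $J_k$ is an isometry from $L^2(B_{2s_k})$ into $\ell^2(I)$;

(ii) $J_kL^2(B_{2s_k})\perp J_lL^2(A_l+B_{s_k})$ for all $l<k$.

The default choice is $\beta_k=\eta_k^{d/2}$ on $I_k$ and zero elsewhere. Then (i) is the sampling theorem, and (ii) holds because the supports are disjoint. We use the default for $k\le0$ and at every step that serves no index.

Suppose that step $k\ge1$ serves $n$. Since $3s_k\le s_{k-1}$, the earlier instances of (i) and (ii) show that

$$Y=\bigoplus_{l<k}J_lL^2(A_l+B_{3s_k})\subset\ell^2(I_{<k})$$

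is an orthogonal sum of isometric images. Let $\alpha$ be the component of the $n$th unit vector orthogonal to $Y$. It is real, because $Y$ is closed under conjugation, and

$$\|\alpha\|^2=\alpha_n=1-\sum_{l<k}\beta_{l,n}^2\,|A_l+B_{3s_k}|.\tag{A1}$$

If $\alpha=0$, use the default. Otherwise put

$$\beta_{k,m}=(\kappa/|A_k|)^{1/2}\,\alpha_m/\|\alpha\|,\qquad m\in I_{<k}.\tag{A2}$$

Fix a real even Schwartz function $h$ with $0\le\hat h\le1$, $\hat h=1$ on $B_4$, and $\hat h=0$ off $B_5$. Let

$$g(x)=\sum_{m\in I_{<k}}\beta_{k,m}^2\,s_k^d\,h(s_k(x-c_m)).$$

Then $|g|\le\kappa5^d|B_1|/|A_0|\le1$. So we may put $\beta_{k,m}=\eta_k^{d/2}(1-g(c_m))^{1/2}$ for $m\in I_k$.

To check (i), let $F\in C_c^\infty(B_{2s_k})$ and $H=|\check F|^2$. The spectrum of $H$ lies in $B_{4s_k}$, and that of the Schwartz function $H(1-g)$ lies in $B_{9s_k}$. Poisson summation gives

$$\sum_{m\in I_k}\beta_{k,m}^2H(c_m)=\int H(1-g)=\|F\|^2-\sum_{m\in I_{<k}}\beta_{k,m}^2H(c_m),$$

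and (i) follows by density.

To check (ii), let $F\in L^2(B_{2s_k})$ and $G\in L^2(A_l+B_{s_k})$. Then $\langle J_kF,J_lG\rangle$ is a multiple of $\langle\alpha,J_lG_1\rangle$, where $\check G_1=\check G\,\overline{\check F}$. This vanishes because $G_1\in L^2(A_l+B_{3s_k})$.

*2) The nodes.* By (i) and (ii), $F\mapsto\sum_kJ_k(1_{A_k}F)$ is an isometry of $L^2(\mathbb R^d)$ into $\ell^2(I)$. Its $n$th coordinate is $\langle F,v_n\rangle$, where

$$v_n(\xi)=e^{-2\pi ic_n\cdot\xi}\sum_k\beta_{k,n}1_{A_k}(\xi).$$

Thus the functions $u_n=\check v_n$ form a Parseval frame. They are real and radial about $c_n$. They are band-limited, since $\beta_{k,n}=0$ for $k<j$ when $n\in I_j$. A Parseval frame of unit vectors is an orthonormal basis, so we next prove that $\|u_n\|=1$.

Fix $n$ and put

$$E_k=\beta_{k,n}^2|A_k|,\qquad\delta_k=1-\sum_{l<k}E_l\ge0,\qquad\gamma_k=\sum_{l<k}8^{l-k}E_l.$$

For $\sigma\le1$ we have

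$$|A_0+B_\sigma|-|A_0|\le\big((1+\sigma)^d-1+dq^{d-1}\sigma\big)|B_1|\le2^{d+1}\sigma|A_0|.$$

By scaling, $|A_l+B_{3s_k}|\le(1+8^{l-k})|A_l|$ for $l<k$. So (A1) and (A2) give

$$E_k=\kappa\|\alpha\|^2\ge\kappa(\delta_k-\gamma_k)\quad\text{when step $k$ serves }n.\tag{A3}$$

Let $\Delta_k=\delta_k+2\gamma_k$. At every step,

$$\Delta_{k+1}=\delta_k-\tfrac34E_k+\tfrac14\gamma_k\le\Delta_k.$$

When $n$ is served, (A3) improves this to $\Delta_{k+1}\le(1-\kappa/2)\Delta_k$. Therefore

$$E_k\le\delta_k\le s_k^{\,a_*\ell_n+o(1)}\qquad(k\to\infty).\tag{A4}$$

In particular $\delta_k\to0$, so $\|u_n\|=1$.

*3) The moments.* Let $\hat W=|A_0|^{-1/2}1_{A_0}$. Since $|W(x)|=O(|x|^{-(d+1)/2})$, the integral $\int|x|^a|W|^2$ is finite for $0\le a<1$. We have $u_n(x)=\sum_k\pm E_k^{1/2}s_k^{d/2}W(s_k(x-c_n))$, so

$$\big\||x-c_n|^{a_n/2}u_n\big\|\le\big\||x|^{a_n/2}W\big\|\sum_kE_k^{1/2}s_k^{-a_n/2}.$$

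The sum converges by (A4), because $a_n<a_*\ell_n$. This proves (4). ∎

## Appendix B

Here we prove Theorem 3. In this appendix and the next, $\{u_n\}$ is an arbitrary radial orthonormal basis. Constants $C$ depend only on $d$. Constants $K$ may also depend on the basis, a finite index set $\mathcal E$, and the multipliers in use.

Let $\mathcal P$ be the space of functions $\psi(\xi)=|\xi|\,p(\xi/|\xi|)$, where $p$ is an odd complex polynomial. The field

$$m_\psi=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$$

is divergence-free and is an even polynomial in $\theta=\xi/|\xi|$. For networks $f=\sum x_ju_j$ and $g=\sum y_nu_n$, define

$$\Omega_\psi(f,g)=\sum_{j,n}x_j\bar y_n\,(c_n-c_j)\cdot\langle m_\psi v_j,v_n\rangle.\tag{B1}$$

**Lemma 1:** *For all networks $f,g$ on $\mathcal E$ and all small $t>0$,*

$$|\Omega_\psi(f,g)|\le K\,\varepsilon_f(t)\,\varepsilon_g(t)/t.$$

*Proof:* By linearity we may assume that $\psi$ is real. Functions on $S$ are extended homogeneously of degree zero.

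*1) An algebraic identity.* Every real even polynomial field $m$ on $S$ admits a finite decomposition

$$m(\theta)-m(\theta')=\sum_l\big[\tau_l(\theta)b_l(\theta')-b_l(\theta)\tau_l(\theta')\big],\tag{B2}$$

where the $b_l$ are real even polynomials and the $\tau_l$ are real even polynomial fields tangent to $S$.

To see this, work modulo the module generated, over polynomials on $S\times S$, by the polynomial tangent fields in $\theta$ and in $\theta'$. Let $e_l$ be the coordinate vectors. Since $\theta_ie_l-\theta_le_i$ is tangent,

$$\theta_i\theta'_je_l\equiv\theta_l\theta'_je_i\equiv\theta_l\theta'_ie_j\equiv\theta_j\theta'_ie_l.$$

Thus $w_{ij}e_l\equiv0$, where $w_{ij}=\theta_i\theta'_j-\theta_j\theta'_i$. On $S\times S$,

$$\theta_i\theta_j-\theta'_i\theta'_j=\sum_k(w_{ik}\theta_j\theta'_k+w_{jk}\theta_k\theta'_i).$$

An even polynomial is a polynomial in the products $\theta_i\theta_j$, so $m(\theta)-m(\theta')\equiv0$. Averaging the resulting representation over the signs of $\theta$ and $\theta'$, and then antisymmetrizing, gives (B2).

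*2) Integration by parts.* Write $[F]_n=\langle F,v_n\rangle$ and $\varepsilon_f=\varepsilon_f(t)$. Let $F=1_{\{|\xi|>t\}}\hat f$ and $G=1_{\{|\xi|>t\}}\hat g$. These functions are smooth on almost every sphere about the origin. For a real polynomial tangent field $\tau$, put

$$D_\tau F=\frac i{2\pi}\big(\tau\cdot\nabla F+F\operatorname{div}\tau\big).$$

This involves only derivatives along spheres. Since $U_n(|\xi|)$ is constant on each sphere, integration by parts there gives

$$c_n\cdot[\tau F]_n=[D_\tau F]_n.\tag{B3}$$

By equivalence of norms in finite dimension, $\|f\|\le K\varepsilon_f(1)\le K\varepsilon_f/t$ for $t\le1$. Hence

$$\|\hat f-F\|\le\varepsilon_f,\qquad\|D_\tau F\|\le K\big(\|f\|+\|F/|\xi|\|\big)\le K\varepsilon_f/t.\tag{B4}$$

*3) Distant centers.* We claim that every real even polynomial $b$ satisfies

$$\sum_n\min\{1,t|c_n|\}^2\,|[bF]_n|^2\le K\varepsilon_f^2.\tag{B5}$$

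For $c_n\ne0$, apply (B2) to $m=be_i$ at $\theta'=\omega_n:=c_n/|c_n|$ and take the dot product with $c_n$. The terms $c_n\cdot\tau_l(\omega_n)$ vanish. Doing this for each $i$ and using (B3), we obtain

$$|c_n|\,\big|[bF]_n-b(\omega_n)[F]_n\big|\le K\sum_\tau|[D_\tau F]_n|,$$

where $\tau$ runs over a fixed finite set. Also $[F]_n=x_n-[\hat f-F]_n$, with $x_n=0$ off $\mathcal E$. Now (B5) follows from (B4) and Parseval's identity.

*4) A vanishing sum.* With $m=m_\psi$, put

$$\rho_n=c_n\cdot\big([mF]_n\overline{[G]_n}-[F]_n\overline{[mG]_n}\big).$$

Apply the real-bilinear map $(b,b')\mapsto[bF]_n\overline{[b'G]_n}$ to each component of (B2), and use (B3). This gives

$$\rho_n=\sum_l\big([D_{\tau_l}F]_n\overline{[b_lG]_n}-[b_lF]_n\overline{[D_{\tau_l}G]_n}\big).\tag{B6}$$

So $\sum\rho_n$ converges absolutely. By Parseval's identity and integration by parts,

$$\sum_n\rho_n=\frac i{2\pi}\int\sum_l(b_l\operatorname{div}\tau_l-\tau_l\cdot\nabla b_l)\,F\bar G\,d\xi=0.$$

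Indeed, taking the divergence of (B2) in the first variable and restricting to the diagonal shows that the inner sum is $\operatorname{div}m=0$.

*5) Comparison.* By (B4)–(B6), the terms with $|c_n|>1/t$ contribute at most $K\varepsilon_f\varepsilon_g/t$ to $\sum\rho_n$. In the remaining terms, use the definition of $\rho_n$ and replace $[G]_n$ by $y_n$ and $[F]_n$ by $x_n$. By (B4), (B5), and the Cauchy–Schwarz inequality, the error is again at most $K\varepsilon_f\varepsilon_g/t$. For small $t$, what remains is

$$\sum_{n\in\mathcal E}c_n\cdot\big([mF]_n\bar y_n-x_n\overline{[mG]_n}\big).$$

Replacing $F,G$ by $\hat f,\hat g$ turns this into $\Omega_\psi(f,g)$, with error at most $K(\varepsilon_f\|g\|+\|f\|\varepsilon_g)\le K\varepsilon_f\varepsilon_g/t$. ∎

**Lemma 2:** *Let $\psi_k=(\xi_1+i\xi_2)^k|\xi|^{1-k}$. For each $j$, the sequences $(\Omega_{\psi_k}(u_j,u_n))_n$, $k=3,5,7,\dots$, are linearly independent.*

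*Proof:* Let $\psi=\sum z_k\psi_k$ be a finite sum with $\Omega_\psi(u_j,u_n)=0$ for all $n$. Put $p_{i,n}=\langle(\partial_i\psi)v_j,v_n\rangle$ and $b=c_n-c_j$. The assumption says that $b_1p_{2,n}=b_2p_{1,n}$.

If $(b_1,b_2)\ne0$, this makes $p_{1,n}\bar p_{2,n}$ real. If $(b_1,b_2)=0$, then $v_j\bar v_n$ is invariant under rotations of the $(\xi_1,\xi_2)$ plane. The functions $\partial_1\psi$ and $\partial_2\psi$ contain only the angular frequencies $k\pm1\ne0$, so $p_{1,n}=p_{2,n}=0$.

Thus $\sum_np_{1,n}\bar p_{2,n}$ is real. By Parseval's identity, and because $|v_j|$ is radial, this sum is the mean of $\partial_1\psi\,\partial_2\bar\psi$ over $B_1$. The divergence theorem now gives

$$0=\int_{B_1}(\partial_1\psi\,\partial_2\bar\psi-\partial_2\psi\,\partial_1\bar\psi)=\int_S\psi\,(\xi_1\partial_2-\xi_2\partial_1)\bar\psi=-i\sum_kk|z_k|^2\int_S|\psi_k|^2.$$

Hence every $z_k$ is zero. ∎

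*Proof of Theorem 3(b):* If the integral is finite for $u_j$, then $\varepsilon_{u_j}(t)=O(t)$. Letting $t\to0$ in Lemma 1 gives $\Omega_\psi(u_j,u_n)=0$ for all $n$ and $\psi$, contrary to Lemma 2. ∎

*Proof of Theorem 3(a):* Suppose not. After a rotation and multiplication of one node by a unimodular constant, we have $U_j=U_k=U$ and $c_k-c_j=\rho e_1$ with $\rho>0$. Then $f=u_j-u_k$ satisfies $|\hat f|\le2\pi\rho|\xi||U|$, so $\varepsilon_f(t)=O(t)$. By Lemma 1, $\Omega_\psi(f,u_j)=0$. Since $\partial_2\psi$ is even, this says that

$$\int_S\partial_2\psi\,H\,d\theta=0,\qquad H(\theta)=\int_0^\infty|U(r)|^2\cos(2\pi\rho r\theta_1)\,r^{d-1}dr.\tag{B7}$$

By $C^1$ approximation on $S$, (B7) holds for every odd $\psi$ that is smooth off the origin and homogeneous of degree one.

Take $\psi(\xi)=\int_0^\infty\chi(\lambda\xi)\lambda^{-2}d\lambda$, with $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ odd. Then (B7) becomes $\int\tilde H\,\partial_2\chi=0$, where $\tilde H=|\xi|^{-d}H(\xi/|\xi|)$. For even $\chi$ the same holds by parity.

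So the continuous function $\tilde H$ is constant on each line parallel to $e_2$ that misses the origin. It tends to zero at infinity, and therefore vanishes identically. But $H(e_2)>0$. ∎

## Appendix C

Here we prove Theorem 2. We first show that the profiles at frequency $s$ are controlled by the energy below $s$. Fix a real function $h_0$ with $h_0(0)=1$ and $\hat h_0\in C_c^\infty(B_{1/4})$.

**Lemma 3:** *For almost every $s>0$, every network $f=\sum x_nu_n$ satisfies*

$$s^{d/2}\Big|\sum_nx_nh_0(sc_n)U_n(s)\Big|\le C\|P_sf\|.$$

*Proof:*

*1) A trace identity.* Let $\mathcal T=\{(\zeta,r,r'):|r-r'|<|\zeta|<r+r'\}$. For $\Theta\in C_c^\infty(\mathcal T)$,

$$\sum_n\int\Theta(\zeta,r,r')\,e^{2\pi ic_n\cdot\zeta}\,\overline{U_n(r)}\,U_n(r')\,d\zeta\,dr\,dr'=0.\tag{C1}$$

Indeed, since $d\ge2$, the map $(\xi,\eta)\mapsto(\xi-\eta,|\xi|,|\eta|)$ is a submersion from the linearly independent pairs onto $\mathcal T$. By a partition of unity, the density $\Theta$ is the push-forward of a smooth kernel with compact support in the set of such pairs. The operator $T$ with this kernel is trace class. Its trace is the integral of the kernel over the diagonal, which is zero. The $n$th term of (C1) is $\langle Tv_n,v_n\rangle$.

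*2) A density bound.* Let $0<w\le s/4$. Choose $b\in C_c^\infty((s,s+w))$ with $0\le b\le2/w$ and $\int b=1$. Put

$$y_n=\int b(r)\overline{U_n(r)}\,dr,\qquad\mu=\sum_n|y_n|^2\delta_{c_n},$$

where $\delta_c$ is the point mass at $c$. We claim that

$$\mu(z+B_{1/w})\le Cw^{-d}\quad\text{for all }z.\tag{C2}$$

Let $\Gamma\subset S$ be a cap of radius $w/s$, and let $Q(\xi)=b(|\xi|)|\xi|^{1-d}1_\Gamma(\xi/|\xi|)/|\Gamma|$. Then $y_n=\int Q(\xi)\overline{U_n(|\xi|)}\,d\xi$. The support of $Q$ has diameter at most $Cw$, and $\|Q\|\le Cw^{-d/2}$.

Fix $\chi\in C_c^\infty(B_1)$ with $|\check\chi|\ge1$ on $B_1$. By Fubini's theorem,

$$\check\chi(w(c_n-z))\,y_n=w^{-d}\int e^{2\pi ip\cdot(c_n-z)}\langle F_p,v_n\rangle\,dp,$$

where $F_p(\xi)=Q(\xi)\chi((\xi+p)/w)e^{-2\pi i\xi\cdot z}$. This function is zero unless $p$ lies in a certain ball of radius $Cw$. By the inequalities of Minkowski and Bessel, the left side has $\ell^2$ norm at most $Cw^{-d/2}$. This proves (C2).

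Now apply (C1) with $\Theta=\Theta_0(\zeta)b(r)b(r')$. It shows that $\hat\mu$ vanishes on $\{w<|\zeta|<2s\}$. Let $h(x)=h_0(sx)$ and $k_w(x)=w^dk(wx)$, where $k$ is a fixed Schwartz function with $\hat k=1$ on $B_2$. The spectrum of $|h|^2-|h|^2*k_w$ lies in that annulus. Hence, by (C2),

$$\int|h|^2d\mu=\int|h|^2*k_w\,d\mu\le C\|h\|^2\le Cs^{-d}.\tag{C3}$$

*3) A support property.* By (C3), $F=\sum_ny_nh(c_n)v_n$ has $\|F\|\le Cs^{-d/2}$. For $G\in C_c^\infty(\{|\xi|>s\})$, the inner product $\langle F,G\rangle$ is the left side of (C1) with

$$\Theta(\zeta,r,r')=b(r)\,r'^{\,d-1}\int_S\hat h(\zeta+r'\theta)\,\overline{G(r'\theta)}\,d\theta.$$

On the support of this function, $s<r<5s/4$, $r'>s$, and $\big||\zeta|-r'\big|<s/4$. So the support lies in $\mathcal T$, and $\langle F,G\rangle=0$. Thus $F$ vanishes almost everywhere off $B_s$, and

$$\Big|\sum_nx_n\bar y_nh(c_n)\Big|=|\langle\hat f,F\rangle|\le Cs^{-d/2}\|P_sf\|.$$

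Let $w\to0$ at a common Lebesgue point $s$ of the $U_n$. ∎

**Lemma 4:** *For $0<a\le1$ there is an integer $k_0=k_0(d,a)$ with the following property. Suppose that $\|P_su_n\|^2=O(s^a)$ for all $n\in\mathcal E$. Then for each small $t$, the space of networks on $\mathcal E$ has a subspace of codimension at most $k_0$ on which*

$$\varepsilon_f(t)\le Kt^{1-a/4}\|f\|.$$

*Proof:* For $f=\sum_{\mathcal E}x_nu_n$, put $R_x(r)=\sum x_nU_n(r)$. By (1),

$$|\hat f(\xi)-R_x(|\xi|)|\le K|\xi|\,\|x\|\sum_{n\in\mathcal E}|v_n(\xi)|.\tag{C4}$$

Define Hermitian matrices $N(s)$ by $x^*N(s)x=\int_{B_s}|R_x(|\xi|)|^2d\xi$. Apply Lemma 3 to the coefficients $x_n/h_0(sc_n)=x_n(1+O(s))$. By (C4), and since $\|P_su_n\|\to0$,

$$s^{d/2}|R_x(s)|\le C(x^*N(s)x)^{1/2}+o(s)\|x\|$$

for almost every small $s$, uniformly in $x$. The matrix $N'(s)$ represents the form $|S|s^{d-1}|R_x(s)|^2$, which has rank at most one. Consequently,

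$$s\operatorname{tr}\big[(N(s)+s^2I)^{-1}N'(s)\big]\le C_0,\tag{C5}$$

where $C_0$ depends only on $d$, and not on $\mathcal E$.

Put $s=e^{-L}$ and define the locally absolutely continuous functions

$$M(L)=I+s^{-2}N(s),\qquad\Phi(L)=\log\det M,\qquad\nu(L)=\operatorname{tr}(I-M^{-1}).$$

Differentiating in $L$ and using (C5), we get

$$\Phi'\ge2\nu-C_0\tag{C6}$$

for almost all large $L$. Each eigenvalue $\lambda$ of $M-I$ lies in $[0,Ke^{(2-a)L}]$ and satisfies

$$\log(1+\lambda)\le\frac\lambda{1+\lambda}\big(1+\log(1+\lambda)\big).$$

Summing gives $\Phi\le\nu\,((2-a)L+K)$. Since $2/(2-a)>1+a/2$, it follows that $2\nu\ge(1+a/2)\Phi/L$ for large $L$.

Together with (C6), this shows that $L^{-a/2}(\Phi/L-2C_0/a)$ is eventually nondecreasing. It tends to zero, because $\Phi/L$ is bounded. Therefore

$$\Phi(L)\le2C_0L/a\quad\text{for large }L.\tag{C7}$$

Next, with $t=e^{-L}$, define $Z(L)$ by

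$$x^*Zx=\|x\|^2+\int|R_x(|\xi|)|^2\max\{t,|\xi|\}^{-2}d\xi.$$

Then $Z\ge M\ge I$ and $Z'=2(M-I)$. So

$$(\log\det Z)'=2\operatorname{tr}[Z^{-1}(M-I)]\le2\nu\le\Phi'+C_0.$$

By (C7), $\log\det Z\le(2C_0/a+C_0+1)L$ for large $L$. Hence at most

$$k_0=\big\lceil(2/a)(2C_0/a+C_0+1)\big\rceil$$

eigenvalues of $Z$ exceed $t^{-a/2}$. On the span of the other eigenvectors, (2) and (C4) give

$$\varepsilon_f(t)^2/t^2\le2x^*Zx+K\|x\|^2\le Kt^{-a/2}\|f\|^2.\qquad∎$$

*Proof of Theorem 2:* Suppose that all but finitely many nodes lie in $L^p$. These nodes satisfy (3) with a common $a$. Fix one of them, $u_j$, and let $k_0=k_0(d,a)$.

By Lemma 2, the matrix $(\Omega_{\psi_k}(u_j,u_n))_{k,n}$ has infinite rank. It still does after the finitely many exceptional columns are deleted. So there are a finite set $\mathcal E\ni j$ of nonexceptional indices, finitely many $\psi_k$, and a $(k_0+1)$-dimensional space $V$ of networks on $\mathcal E$ such that, for some $c>0$,

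$$\max_k|\Omega_{\psi_k}(u_j,g)|\ge c\|g\|\quad\text{for all }g\in V.$$

For each small $t$, the space $V$ contains a unit vector $g$ in the subspace given by Lemma 4. Lemma 1 and (3) then yield

$$c\le K\,t^{a/2}\,t^{1-a/4}/t=Kt^{a/4},$$

which is false for small $t$. The statement on moments follows from Section II-B. ∎

## References

[1] J. Zhang, G. G. Walter, Y. Miao, and W. N. W. Lee, "Wavelet neural networks for function learning," *IEEE Trans. Signal Processing*, vol. 43, pp. 1485–1497, 1995.

[2] Q. Zhang and A. Benveniste, "Wavelet networks," *IEEE Trans. Neural Networks*, vol. 3, pp. 889–898, 1992.

[3] I. Daubechies, *Ten Lectures on Wavelets*. Philadelphia, PA: SIAM, 1992.

[4] M. Frazier and B. Jawerth, "Decomposition of Besov spaces," *Indiana Univ. Math. J.*, vol. 34, pp. 777–799, 1985.

[5] J. R. Romero, S. K. Alexander, S. Baid, S. Jain, and M. Papadakis, "The geometry and the analytic properties of isotropic multiresolution analysis," *Adv. Comput. Math.*, vol. 31, pp. 283–328, 2009.

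[6] H. Rauhut and M. Rösler, "Radial multiresolution in dimension three," *Constr. Approx.*, vol. 22, 2005; arXiv:math/0309362.

[7] B. Fuglede, "Commuting self-adjoint partial differential operators and a group theoretic problem," *J. Funct. Anal.*, vol. 16, pp. 101–121, 1974.

[8] A. Iosevich, N. Katz, and S. Pedersen, "Fourier bases and a distance problem of Erdős," *Math. Res. Lett.*, vol. 6, pp. 251–255, 1999.

[9] D. Han and D. R. Larson, "Frames, bases and group representations," *Mem. Amer. Math. Soc.*, vol. 147, no. 697, 2000.

[10] G. Battle, "Heisenberg proof of the Balian–Low theorem," *Lett. Math. Phys.*, vol. 15, pp. 175–177, 1988.

[11] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[12] J. Ortega-Cerdà, "There are no Riesz bases of exponentials in balls and triangles," arXiv:2609.18426, 2026.

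[13] Z. Wan, "Sets with no Riesz bases of exponentials," arXiv:2609.16674, 2026.
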